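\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\argmin}{argmin}

\title{Polylogarithmically Many Newton Steps for $\ell^1$ Support Vector Machines on Tall Random Data with a Smooth Sub-Gaussian Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smoothing Newton method for the soft-margin Support Vector Machine (SVM) with an $\ell^1$ penalty is analyzed in growing dimension. The $N$ data points in $\R^m$ are independent samples from a sub-Gaussian mixture of densities whose logarithms have bounded Hessians. The population classifier has norm bounded above and below, and the data have positive density on its margin. One number $\kappa\ge2$ quantifies these conditions. There is an absolute constant $C$ such that, if $N\ge\kappa^Cm$, then outside an event of probability at most $N^{-10}$ each halving of the smoothing parameter $\alpha$ takes at most $\kappa^C\log^{9/2}N$ guarded Newton steps in expectation. This holds for all $\alpha\le\kappa^{-C}$, including the band $\alpha=\Theta(1/N)$. No symmetry, log-concavity or independence of features is assumed. A step uses one pass over the data and one penalized quadratic subproblem. Without penalties the problem is a linear program and the subproblem is a linear system. In that case the result replaces the worst-case iteration factor $\sqrt m$ of interior-point theory by a polylogarithmic one, for fixed $\kappa$.
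\end{abstract}

\noindent\textbf{AMS classification.} Primary: 65K05. Secondary: 49M15, 90C51, 60B20.

\section{Introduction}

Newton-type methods for support vector machines and linear programs usually need few iterations, even on very large problems. The known bounds allow a power of the problem size. In this paper we close that gap, up to logarithms, for a broad class of random training sets.

Given data $(x_i,y_i)\in\R^m\times\{\pm1\}$, $i=1,\dots,N$, put $a_i=y_ix_i$. The $\ell^1$\,SVM minimizes
\begin{equation}\label{eq:svm}
f(w)=\frac1N\sum_{i=1}^N(1-a_i^Tw)_++R(w),\qquad R(w)=\frac\lambda2\|w\|^2+\mu\|w\|_1,
\end{equation}
where $\lambda,\mu\ge0$ and $u_+=\max(0,u)$. Unmarked norms are Euclidean or operator norms. Our proofs apply to any convex $R\colon\R^m\to\R$.

Emirahmetoglu, Hajewski, Oliveira and Stewart \cite{EHOS} smooth the hinge loss on a scale $\alpha$, leave the $\ell^1$ term unsmoothed, and repeatedly reduce $\alpha$ by a constant factor. They ask for a bound on the Newton steps per reduction that is independent of $N$, of $\alpha$, and possibly of the dataset. They give a partial argument in three regimes, called the opening, midgame and endgame. It leaves out the bands $\alpha=\Theta(1)$ and $\alpha=\Theta(1/N)$ and changes of the active set, and its constants can be exponential in $m$.

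Their midgame argument compares the smoothed Hessian with its expectation. This needs many more than $m$ points within distance $\alpha$ of the margin, so it is unavailable once $N\alpha\ll m$. For $\lambda=\mu=0$, what remains at that point is a linear program with about $m$ nearly active constraints, and the question becomes the average-case complexity of following a central path.

We prove (Theorem~\ref{thm:main}) that a guarded smoothing Newton method reaches objective error $\alpha_{\min}$ in
\[
\kappa^{\mathcal O(1)}\,\log^{9/2}N\,\log(1/\alpha_{\min})
\]
steps in expectation, outside an event of probability at most $N^{-10}$, provided $N\ge\kappa^Cm$. Here $\kappa$ measures the smoothness of the log-density, the sub-Gaussian tails, and the non-degeneracy of the population solution (Section~\ref{sec:assume}). It is independent of $m$ for many non-Gaussian distributions. Three issues have to be resolved.
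\begin{itemize}
\item The usual analysis of Newton's method controls the relative changes of the margins in the $2$-norm, which costs a power of the problem size. We guard the steps so that only the largest relative change matters.
\item Adding a point changes the minimizer, and for small $\alpha$ this can change the Hessian completely. We construct a small affine deformation of the data that inserts a point and leaves the minimizer exactly where it was. Its Jacobian is explicit.
\item The Hessian need not concentrate. We show instead that, whenever many points are close to becoming or ceasing to be support vectors, no single direction dominates its inverse.
\end{itemize}

For linear programs, worst-case theory gives $\mathcal O(\sqrt N)$ iterations per halving \cite{Ren}, improved by Lee and Sidford \cite{LS} to $\sqrt m$ times logarithmic factors. Polynomial bounds for a smoothing Newton method are proved in \cite{DDLZ}. A recent method \cite{MM} halves the path parameter in logarithmically many stages, each of which solves a nonlinear fixed-point equation. Mizuno, Todd and Ye \cite{MTY} gave a heuristic explanation of low iteration counts, in which a subspace is assumed to be random at each iteration. The rigorous probabilistic and smoothed analyses in \cite{Ye,AJPY,DST}, and that of Portnoy and Koenker \cite{PK} for quantile regression, retain a power of the problem size. Smoothed Newton-type steps are also known to reach \emph{statistical} accuracy for the SVM in few rounds \cite{WYCL}. Our bound holds for every optimization accuracy.

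Several of our tools have precedents. Extending a barrier quadratically outside a box comes from \cite{AMV,KLS}, and the subproblem is that of proximal Newton methods \cite{LSS}. The Jacobian calculation is of Kac--Rice type \cite{AW}. We use it as the Georgii--Nguyen--Zessin formula \cite{NZ} is used for point processes. Leave-one-out identities are standard in high-dimensional regression \cite{EK}.

Our algorithm differs from that of \cite{EHOS}: the smoothing function has an extra logarithmic term, and the guard is not an Armijo search. Section~\ref{sec:alg} develops the algorithm, Section~\ref{sec:conv} proves the convergence rate, and Section~\ref{sec:concl} concludes.

\section{Algorithm development}\label{sec:alg}

We describe the smoothing and the algorithm, and then bound the number of steps by the length of a curve.

\subsection{Smoothing the hinge loss}

Write $\langle u\rangle=\sqrt{1+u^2}$ and define
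\[
\psi(u)=\tfrac12\big(u+\langle u\rangle-\log(1+\langle u\rangle)\big),\quad
\psi'(u)=\frac12+\frac{u}{2(1+\langle u\rangle)},\quad
\psi''(u)=\frac1{2\langle u\rangle(1+\langle u\rangle)}.
\]
Without the logarithm this is the function used in \cite{EHOS}. With it, $\psi(u)$ equals $\max_{0<\theta<1}\{\theta u+\frac12\log(\theta(1-\theta))\}$ up to a constant, so it corresponds to the standard logarithmic barrier on the dual variables. Let $u_i=1-a_i^Tw$ and
\[
F_\alpha(w)=\Phi_\alpha(w)+NR(w),\qquad \Phi_\alpha(w)=\sum_i\alpha\,\psi(u_i/\alpha).
\]
Let $A$ have rows $a_i^T$, and assume that it has rank $m$. Then $F_\alpha$ has at most one minimizer, which we call $w(\alpha)$. Put
\[
\theta_i=\psi'(u_i/\alpha),\qquad s_i=\alpha\,\psi''(u_i/\alpha)^{-1/2},\qquad b_i=a_i/s_i,\qquad z_i=u_i/s_i .
\]
If $B$ has rows $b_i^T$, then $\nabla\Phi_\alpha=-\sum_i\theta_ia_i$ and $\Hess\Phi_\alpha=\alpha B^TB$. The formulas for $\psi'$ and $\psi''$ give
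\begin{equation}\label{eq:kernel}
2(\alpha^2+u_i^2)\le s_i^2\le4(\alpha^2+u_i^2),\qquad |z_i|\le1,\qquad 0\le(u_i)_+-\theta_iu_i\le\alpha/2 .
\end{equation}
With $\theta$ fixed at its value at $w(\alpha)$, the convex function $\sum_i\theta_i(1-a_i^Tw)+NR(w)$ lies below $Nf$ and is minimized at $w(\alpha)$. Hence
\begin{equation}\label{eq:gap}
f(w(\alpha))\le\inf f+\alpha/2 .
\end{equation}

We measure margins in the coordinates $\xi_i(w,\alpha)=\arsinh(u_i/\alpha)$. For $\alpha'\le\alpha$, let $\len(\alpha',\alpha)$ be the length, in the \emph{maximum norm} of $\R^N$, of the curve $\beta\mapsto\xi(w(\beta),\beta)$, $\alpha'\le\beta\le\alpha$. Call $w$ \emph{$\alpha$-accurate} if $\|\xi(w,\alpha)-\xi(w(\alpha),\alpha)\|_\infty\le1/100$.

\subsection{Smoothing algorithm}

For a differentiable convex $\Phi$ and a matrix $M\succ0$, write $\|d\|_M^2=d^TMd$. A \emph{Newton step} is
\begin{equation}\label{eq:step}
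\textsc{Step}(w;\Phi,M)=\argmin_{w'}\Big\{\nabla\Phi(w)^T(w'-w)+\tfrac12\|w'-w\|_M^2+NR(w')\Big\}.
\end{equation}
The gradient takes one pass over the data. If $\mu=0$, the rest is an $m\times m$ linear system. If $\mu>0$, it is an $\ell^1$-penalized quadratic problem, which an active set method can solve without reading the data. We count it as one step.

The guard is defined from a base point $w^0$ with margins $u_i^0$. Let $\sigma_i=\sqrt{\alpha^2+(u_i^0)^2}$ and $d_i=\psi''(u_i^0/\alpha)/\alpha$. Let $\phi_i$ be the $C^1$ function that equals $\alpha\psi(u/\alpha)$ for $|u-u_i^0|\le\sigma_i/6$ and has second derivative $d_i$ elsewhere. Set
\begin{equation}\label{eq:guard}
\Phi(w)=\sum_i\phi_i(1-a_i^Tw),\qquad M=\sum_id_ia_ia_i^T,\qquad |\Delta|_0=\max_i\frac{|a_i^T\Delta|}{\sigma_i}.
\end{equation}
Each $\phi_i$ can be recomputed from $a_i$ and $w^0$, so nothing is stored per data point.

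\begin{algorithm}[ht]
\caption{Guarded smoothing algorithm}\label{alg:main}
\begin{algorithmic}[1]
\Function{Solve}{$\alpha_0,\alpha_{\min}$}
\State $w\gets0$;\quad $\alpha\gets\alpha_0$
\State repeat $\lceil\alpha_0^{-3}\log N\rceil$ times: $w\gets\textsc{Step}(w;\Phi_{\alpha_0},A^TA/(4\alpha_0))$ \Comment{Opening}
\While{$\alpha>\alpha_{\min}$}
\State $w\gets\textsc{Reduce}(w,\alpha,\alpha/2)$;\quad $\alpha\gets\alpha/2$ \Comment{One halving}
\EndWhile
\State \Return $w$
\EndFunction
\Function{Reduce}{$w^0,\alpha,\alpha'$}
\State form $\Phi$, $M$, $|\cdot|_0$ from \eqref{eq:guard} with base point $w^0$ and parameter $\alpha'$
\State $k\gets\lceil\frac12\log_2N\rceil+11$;\quad $w^j\gets\textsc{Step}(w^{j-1};\Phi,M)$ for $j=1,\dots,k$
\If{$\|w^k-w^{k-1}\|_M\le\sqrt{\alpha'}/400$ and $|w^k-w^0|_0\le1/8$}
\State \Return $w^k$ \Comment{Trial accepted}
\EndIf
\State $\alpha''\gets\sqrt{\alpha\alpha'}$;\quad \Return $\textsc{Reduce}(\textsc{Reduce}(w^0,\alpha,\alpha''),\alpha'',\alpha')$
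\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{From path length to Newton steps}

\begin{lemma}\label{lem:trial}
If a trial in \textsc{Reduce} is accepted, then $w^k$ is $\alpha'$-accurate and $f(w^k)\le\inf f+\alpha'$. The trial is accepted whenever $w^0$ is $\alpha$-accurate and $\len(\alpha',\alpha)+\log(\alpha/\alpha')\le1/25$.
\end{lemma}

\begin{proof}
Consider the box $|w-w^0|_0<1/6$. On it, $\sqrt{\alpha'^2+u_i^2}/\sigma_i$ lies in $[5/6,7/6]$. Thus $|\phi_i''/d_i-1|\le1/2$ wherever $\phi_i''$ exists, and $w\mapsto w-M^{-1}\nabla\Phi(w)$ is $\frac12$-Lipschitz in the $M$-norm. Proximal maps are non-expansive, so \textsc{Step} is a $\frac12$-contraction. Its fixed point $w^\sharp$ minimizes $\Phi+NR$. Since $\Phi=\Phi_{\alpha'}$ on the box, $w^\sharp=w(\alpha')$ if either point lies in the box. By \eqref{eq:kernel},
\[
\tfrac12\sqrt{\alpha'}\,|\Delta|_0\le\|\Delta\|_M\le\sqrt{N\alpha'}\,|\Delta|_0 .
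\]

Suppose the trial is accepted. Then $\|w^k-w^\sharp\|_M\le\|w^k-w^{k-1}\|_M$ gives $|w^k-w^\sharp|_0\le1/200$. So $w^\sharp$ is in the box and equals $w(\alpha')$. As $\partial\xi_i/\partial u_i\le6/(5\sigma_i)$ on the box, $w^k$ is $\alpha'$-accurate.

By optimality in \eqref{eq:step}, the vector $\nabla\Phi(w^k)-\nabla\Phi(w^{k-1})-M(w^k-w^{k-1})$ is a subgradient of $F_{\alpha'}$ at $w^k$. Its $M^{-1}$-norm is at most $\sqrt{\alpha'}/800$, so $F_{\alpha'}(w^k)-F_{\alpha'}(w^\sharp)\le\alpha'/100$. Also $u_+-\alpha'\psi(u/\alpha')$ is $\alpha'$-Lipschitz as a function of $\arsinh(u/\alpha')$. Hence $f(w^k)\le f(w^\sharp)+\alpha'/50$, and \eqref{eq:gap} gives the bound on $f(w^k)$.

For the second claim, $|\partial\xi_i/\partial\log\alpha|\le1$ gives $\|\xi(w(\alpha'),\alpha')-\xi(w^0,\alpha')\|_\infty\le1/20$. Hence $|w(\alpha')-w^0|_0\le e^{1/20}-1\le1/10$, and $w^\sharp=w(\alpha')$. Therefore $\|w^k-w^{k-1}\|_M\le3\cdot2^{-k}\sqrt{N\alpha'}\le\sqrt{\alpha'}/400$, and $|w^k-w^0|_0\le1/10+1/200$.
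\end{proof}

\begin{lemma}\label{lem:count}
Suppose that the path exists on $[\alpha/2,\alpha]$ and that $\len(\beta',\beta)\le3\sqrt N\log(\beta/\beta')$ on every subinterval. Then a halving from an $\alpha$-accurate point takes $\mathcal O\big((1+\len(\alpha/2,\alpha))\log^2N\big)$ Newton steps and passes.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trial}, every recursive call starts from an accurate point, and the recursion has depth $\mathcal O(\log N)$. Intervals at the same depth have disjoint interiors, so at most $25(\len(\alpha/2,\alpha)+\log2)$ trials are rejected at each depth. Each rejection creates two trials, and each trial costs $\mathcal O(\log N)$ steps and passes.
\end{proof}

\section{Convergence rate}\label{sec:conv}

We keep the names of the three phases in \cite{EHOS}, but choose their ranges so that there are no gaps:
\begin{enumerate}
\item \emph{Opening}: finding an $\alpha_0$-accurate point.
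\item \emph{Midgame}: $N^{-4}\le\alpha\le\alpha_0$.
\item \emph{Endgame}: $\alpha<N^{-4}$.
\end{enumerate}

\subsection{Assumptions}\label{sec:assume}

The $a_i$ are independent copies of a random vector $a$. For some $\kappa\ge2$ we assume the following.
\begin{itemize}
\item[(A1)] There is a latent variable $\zeta$ such that, given $\zeta$, the vector $a$ has a density $e^{-U_\zeta}$ on $\R^m$ with $U_\zeta\in C^2$ and $\|\Hess U_\zeta\|\le\kappa$.
\item[(A2)] $\E\exp\big((e^Ta)^2/\kappa^2\big)\le2$ for every unit vector $e$.
\item[(A3)] The function $\bar f(w)=\E(1-a^Tw)_++R(w)$ has a minimizer $w^*$ with $1/\kappa\le\|w^*\|\le\kappa$, and the density of $a^Tw^*$ at $1$ is at least $1/\kappa$.
\end{itemize}
The density in (A3) is continuous, as shown below. These conditions are dimension-free counterparts of the Lipschitz density, bounded support and positive margin density in \cite{EHOS}.

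For an example, let $(\bar x,y)$ have \emph{any} joint law such that $\bar x$ is sub-Gaussian with constant $\sigma$. Let $x$ be $\bar x$ plus independent $\mathcal N(0,\sigma_0^2I)$ noise. Suppose that $\min\bar f\le1-\epsilon$ for the penalty in \eqref{eq:svm}, so that the classifier improves on $w=0$. Take $\zeta=(\bar x,y)$. For unit $e$, the density of $e^Ta$ is bounded below by a positive continuous function depending only on $\sigma$ and $\sigma_0$. This bounds $\|w^*\|$ above, while $\bar f(w)\ge1-\E a^Tw$ bounds it below. So (A1)--(A3) hold with $\kappa$ depending only on $\sigma,\sigma_0,\epsilon$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Assume (A1)--(A3) and $N\ge\kappa^Cm$, and let $\alpha_0=\kappa^{-C}$. There is an event $\mathcal G$ of probability at least $1-N^{-10}$ on which $w(\alpha)$ exists for all $0<\alpha\le\alpha_0$, and the following hold.
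\begin{enumerate}
\item[(i)] For every $0<\alpha\le\alpha_0$, we have $\E[\one_{\mathcal G}\len(\alpha/2,\alpha)]\le\kappa^C\log^{5/2}N$.
\item[(ii)] The number $T$ of Newton steps in any given halving of Algorithm~\ref{alg:main} satisfies $\E[\one_{\mathcal G}T]\le\kappa^C\log^{9/2}N$.
\item[(iii)] For $0<\alpha_{\min}<\alpha_0$, on $\mathcal G$ the algorithm returns $w$ with $f(w)\le\inf f+\alpha_{\min}$. Its total number of steps satisfies $\E[\one_{\mathcal G}T_{\rm total}]\le\kappa^{4C}\log^{9/2}N\,\log(1/\alpha_{\min})$.
\end{enumerate}
\end{theorem}

In the proof, $c$ denotes absolute constants that may change between occurrences, and $x\lesssim y$ means $x\le\kappa^cy$. Put
\[
K=\lceil100\log N\rceil,\qquad \nu=\sqrt{(m+K)/N}.
\]
The constant $C$ is chosen last. Since $N\ge\kappa^Cm$ and $\kappa\ge2$, we may assume that $\nu$, $\alpha_0$ and $K^4/\sqrt N$ are smaller than any power $\kappa^{-c}$ that occurs.

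\subsubsection{The distribution near the margin}

Let $P$ be the law of $(a,\zeta)$. We usually suppress $\zeta$, which stays fixed whenever a point is moved. Let $g=\nabla U_\zeta(a)$. Integrating $e^{-U(a-h)}\ge e^{-U(a)}e^{h^Tg-\kappa\|h\|^2/2}$ gives $\E e^{h^Tg}\le e^{\kappa\|h\|^2/2}$, so $g$ is sub-Gaussian. Integration by parts gives $\E g=0$ and $\E ga^T=I$.

Suppose $p$ is a density on $\R$ with $\log p(t)+\kappa t^2/2$ convex. Put $l=p'(t)/p(t)$ at a point of differentiability. Integrating $p(t+x)\ge p(t)e^{lx-\kappa x^2/2}$ over $x$ gives $p(t)e^{l^2/(2\kappa)}\le\sqrt{\kappa/(2\pi)}$. Hence
\begin{equation}\label{eq:dens}
p\le\sqrt\kappa/2,\qquad p\text{ is $\kappa$-Lipschitz.}
\end{equation}
For a unit vector $e$, this applies to the density of $e^Ta$ given $\zeta$ and the component of $a$ orthogonal to $e$. It also applies to the unconditional density, because mixtures of log-convex functions are log-convex.

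For $w\ne0$, write $P=\int P_u\,du$, where $P_u$ is carried by the hyperplane $1-a^Tw=u$. Given $\zeta$, it has surface density $e^{-U_\zeta}/\|w\|$. Call a point \emph{tame} if $\|a\|+\|g\|\le\kappa^{c_0}\sqrt{m+K}$, where $c_0$ is a large absolute constant. By sub-Gaussianity and a net argument, this holds even with half the threshold, except with probability $\mathcal O(e^{-K})$.

\begin{lemma}\label{lem:slice}
There is $r_0=\kappa^{-c}\le1/(2\kappa)$ such that the following hold for every $w$ in $\mathcal B=\{w:\|w-w^*\|\le r_0\}$.
\begin{enumerate}
\item[(a)] If $0\le\varphi(a,\zeta)\le\varphi^+(a',\zeta)$ whenever $\|a-a'\|\le1$, then $\int\varphi\,dP_u\lesssim\E\varphi^+$ for all $u$.
\item[(b)] Let $|u|\le r_0$, $\|e\|=1$, $\Sigma\succeq0$ and $\|\eta\|,\|\eta'\|\lesssim\nu$. The tame points satisfying
\[
|a^T\eta|+|a^T\eta'|\le1,\qquad a^T\Sigma a\le\kappa^c\trace\Sigma,\qquad |a^Te|\ge\kappa^{-c}
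\]
have $P_u$-measure at least $1/(4\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\hat w=w/\|w\|$ and $0\le x\le\kappa^{-1/2}$. By (A1) and the arithmetic--geometric mean inequality, $e^{-U(a+x\hat w)}+e^{-U(a-x\hat w)}\ge e^{-U(a)}$. Multiply by $\varphi(a)$ and integrate over $x$, the hyperplane and $\zeta$. This gives $\int\varphi\,dP_u\le\sqrt\kappa\,\|w\|^{-1}\E\varphi^+$.

(b) By \eqref{eq:dens}, the density $p_w$ of $a^Tw$ is $4\kappa^3$-Lipschitz. Averaging against a triangular kernel of half-width $t$ gives
\[
\sup|p_w-p_{w^*}|\le8\kappa^3t+\kappa t^{-2}\|w-w^*\|.
\]
Choose $t$, and then $r_0$, so that the total mass $p_w(1-u)$ of $P_u$ is at least $1/(2\kappa)$ for $|u|\le r_0$. By (a) and Markov's inequality, tameness and each of the first two conditions fail on at most $1/8$ of this mass.

For the last condition, write $e=\beta\hat w+e'$ with $e'\perp w$. On the hyperplane, $a^Te=\beta(1-u)/\|w\|+a^Te'$. Suppose first that $\|e'\|\le\kappa^{-c_1}$ with $c_1$ large. The first term has magnitude at least $1/(8\kappa)$. By (a), the second has magnitude at most $1/(16\kappa)$ on $7/8$ of the mass. If instead $\|e'\|>\kappa^{-c_1}$, the conditional density bound \eqref{eq:dens} in the direction $e'$ gives $|a^Te|\ge\kappa^{-c}$ on $7/8$ of the mass.
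\end{proof}

\subsubsection{Regular datasets}

We shall use datasets of $n$ points with $|n-N|\le2K$. The penalty is always multiplied by $N$, whatever the value of $n$. Call such a dataset \emph{regular} if, for all $\|w\|\le2\kappa$ and all unit vectors $e$,
\begin{gather}
\Big|\frac1N\sum_j(1-a_j^Tw)_+-\E(1-a^Tw)_+\Big|\lesssim\nu,\label{eq:G1}\\
\sum_j|a_j^Te|\gtrsim N,\qquad \sum_j\big((a_j^Te)^2+(g_j^Te)^2\big)\lesssim N,\label{eq:G2}\\
\Big\|\sum_jg_j\Big\|+\Big\|\sum_j(g_ja_j^T-I)\Big\|\lesssim\nu N.\label{eq:G3}
\end{gather}

With suitable constants, regularity fails with probability $\mathcal O(e^{-K})$. This follows from two standard estimates \cite[Theorems 2.8.1 and 8.1.6, Section 4.4]{Ver}, each valid with probability $1-\mathcal O(e^{-K})$.
\begin{itemize}
\item A process on a ball of radius $r$ in $\R^m$, whose increments have sub-Gaussian norm at most $\sigma\|w-w'\|$, has oscillation $\mathcal O(\sigma r\sqrt{m+K})$.
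\item For $n\ge m+K$ independent pairs $(p_j,q_j)$ of $\sigma$-sub-Gaussian vectors, $\|\sum_j(p_jq_j^T-\E p_jq_j^T)\|=\mathcal O(\sigma^2\sqrt{n(m+K)})$.
\end{itemize}
The first gives \eqref{eq:G1}, the bound on $\sum_jg_j$, and the first part of \eqref{eq:G2}, since $\E|a^Te|\gtrsim1$ by \eqref{eq:dens}. The second gives the rest.

Call a dataset \emph{nearly regular} if its matrix is within Frobenius distance $1$ of that of a regular dataset with the same latent variables. Since $\nabla U_\zeta$ is $\kappa$-Lipschitz and $\nu N\ge\sqrt N$, it satisfies \eqref{eq:G1}--\eqref{eq:G3} with larger constants.

\begin{lemma}\label{lem:local}
Consider a nearly regular dataset. If $\|w\|\lesssim1$ and $\alpha\le1$, then $B^TB\succeq\kappa^{-c}NI$. Now replace $R$ by any convex function within $\nu$ of it on $\|w\|\le2\kappa$, and let $\alpha\le e^2\alpha_0$. Then a minimizer of $F_\alpha$ lies in $\mathcal B$ and satisfies $\sum_j\theta_ju_j\gtrsim N$.
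\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:kernel}, \eqref{eq:G2} and $(\sum_j|a_j^Te|)^2\le\|Be\|^2\sum_js_j^2$.

Let $w=w^*+2\Delta$ lie on the boundary of $\mathcal B$, and let $u=1-a^T(w^*+\Delta)$. Minimality of $w^*$ and convexity of $R$ give
\[
\bar f(w)-\bar f(w^*)\ge\bar f(w)+\bar f(w^*)-2\bar f(w^*+\Delta)\ge\E\big(|a^T\Delta|-|u|\big)_+\gtrsim1.
\]
The last step is Lemma~\ref{lem:slice}(b) at $w^*+\Delta$. By \eqref{eq:G1}, the unsmoothed empirical objective exceeds its value at $w^*$ by at least $\kappa^{-c}$ on the boundary of $\mathcal B$. By convexity the same holds outside $\mathcal B$. The argument for \eqref{eq:gap} bounds this excess by $\alpha$ at a minimizer of $F_\alpha$, so the minimizer lies in $\mathcal B$.

At that point Lemma~\ref{lem:slice}(b) gives $\E(1-a^Tw)_+\ge r_0^2/(8\kappa)$. By \eqref{eq:kernel} and \eqref{eq:G1}, $\sum_j\theta_ju_j\ge\sum_j(u_j)_+-n\alpha/2\gtrsim N$.
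\end{proof}

Let $\mathcal G$ be the event that the given $N$ points are regular. Choose smooth, strongly convex functions $R_l\to R$ locally uniformly, by mollifying $R$ and adding $\|w\|^2/l$. On $\mathcal G$, for $\alpha\le\alpha_0$ and large $l$, the corresponding minimizers $w_l(\alpha)$ lie in $\mathcal B$. Every limit point minimizes the strictly convex function $F_\alpha$. Hence $w(\alpha)$ exists and
\begin{equation}\label{eq:limit}
w_l(\alpha)\to w(\alpha)\in\mathcal B\qquad\text{on }\mathcal G,\text{ for every }\alpha\le\alpha_0.
\end{equation}

\subsection{Opening}

\begin{lemma}\label{lem:open}
On $\mathcal G$, the opening returns an $\alpha_0$-accurate point.
\end{lemma}

\begin{proof}
Let $M_0=A^TA/(4\alpha_0)$. Since $0\preceq\Hess\Phi_{\alpha_0}\preceq M_0$, the step is non-expansive in the $M_0$-norm. So the iterates stay in the $M_0$-ball centered at $w(\alpha_0)$ whose boundary contains $0$. On this ball $\|w\|\lesssim1$ by \eqref{eq:G2}, and Lemma~\ref{lem:local} gives $\Hess\Phi_{\alpha_0}\succeq\kappa^{-c}\alpha_0^2M_0$. Each step therefore contracts by a factor $1-\kappa^{-c}\alpha_0^2$. At the end,
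\[
\|A(w-w(\alpha_0))\|\le\kappa^c\sqrt N\,N^{-\kappa^{-c}/\alpha_0}\le\alpha_0/100.
\]
As $\arsinh$ is $1$-Lipschitz, this proves the claim.
\end{proof}

\subsection{Effects of changing $\alpha$ and of inserting a point}\label{sec:tools}

In Sections~\ref{sec:tools}--\ref{sec:end}, $R$ stands for one of the $R_l$ with $l$ large. No constant depends on $l$. The minimizer now exists for every dataset and depends smoothly on the data and on $\alpha$.

\subsubsection{Velocity of the path}

A \emph{configuration} is $X=(a_1,\dots,a_n,\alpha)$. At its minimizer $w$, define
\begin{gather*}
H=B^TB+\frac N\alpha\Hess R(w),\qquad v=H^{-1}B^Tz,\qquad \delta=Bv,\qquad S=\|\delta\|_\infty,\\
V=\|v\|,\qquad \tau^2=\trace H^{-1},\qquad \rho=\sqrt{\alpha^2+\tau^2}.
\end{gather*}
Differentiating the equation $\sum_j\theta_ja_j=N\nabla R(w)$ gives $dw/d\log\alpha=-v$. By \eqref{eq:kernel},
\begin{equation}\label{eq:speed}
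\Big|\frac{d}{d\log\alpha}\,\xi_i(w(\alpha),\alpha)\Big|=\frac{|a_i^Tv-u_i|}{\sqrt{\alpha^2+u_i^2}}\le2S+1.
\end{equation}
Also $\|\delta\|^2\le\|v\|_H^2=\delta^Tz$. Thus
\begin{equation}\label{eq:crude}
S\le\|v\|_H\le\sqrt n,\qquad V\le\tau\sqrt n .
\end{equation}
Our task is to improve this bound on $S$ to a power of $\log N$.

Let $H_{(i)}=H-b_ib_i^T$ and $v_{(i)}=H_{(i)}^{-1}(B^Tz-z_ib_i)$. Put
\[
q_i=b_i^TH_{(i)}^{-1}b_i,\qquad \pi_i=\frac{|b_i^Tv_{(i)}|}{1+q_i}.
\]
The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
v=v_{(i)}+\frac{z_i-b_i^Tv_{(i)}}{1+q_i}H_{(i)}^{-1}b_i,\qquad
\delta_i=\frac{b_i^Tv_{(i)}+q_iz_i}{1+q_i}.
\end{equation}
Hence $\big||\delta_i|-\pi_i\big|\le1$. Using $|z_i|\le1$ and $|q_i-1|\le1+q_i$, we also get
\[
\delta_i(\delta_i-z_i)=\frac{(b_i^Tv_{(i)}+q_iz_i)(b_i^Tv_{(i)}-z_i)}{(1+q_i)^2}\ge\pi_i^2-\pi_i-\frac{q_i}{(1+q_i)^2}.
\]
The left sides sum to $\|\delta\|^2-\delta^Tz\le0$. So every configuration satisfies
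\begin{equation}\label{eq:energy}
\sum_i\pi_i^2\le\sum_i\Big(\pi_i+\frac{q_i}{(1+q_i)^2}\Big).
\end{equation}

\subsubsection{Inserting a point without moving the minimizer}

Let $X$ have $n$ points and minimizer $w$, and let $a=a_{n+1}$ be a new point. Compute its quantities $u,\theta,s,b$ at the same $w$ and $\alpha$. Put
\[
D=\sum_{j\le n}\theta_ju_j,\qquad D_+=D+\theta u,\qquad h=-\frac{\theta a}{D_+},\qquad \chi=1-h^Tw=\frac{D+\theta}{D_+}.
\]
On the set $\Omega$ where $w\ne0$, $D>0$ and $D_+>0$, define the configuration $\wt X=\mathcal T(X,a)$ by
\begin{equation}\label{eq:T}
\wt a_j=a_j+u_jh\quad(1\le j\le n+1),\qquad \wt\alpha=\chi\alpha .
\end{equation}
This applies to all points an affine map that fixes the margin hyperplane pointwise. The new margins at $w$ are $\chi u_j$, so all $\theta_j$ and $z_j$ are unchanged. Moreover,
\begin{equation}\label{eq:balance}
\sum_{j\le n+1}\theta_j\wt a_j=\sum_{j\le n}\theta_ja_j+\theta a+D_+h=\sum_{j\le n}\theta_ja_j .
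\end{equation}
Thus $\wt X$ has the same minimizer $w$. Tildes will denote quantities of $\wt X$.

\begin{lemma}\label{lem:jac}
The map $\mathcal T$ is a diffeomorphism from $\Omega$ onto the set of $(n+1)$-point configurations whose minimizer is nonzero and satisfies $\sum_{j\le n}\theta_j\wt u_j>0$ and $\sum_{j\le n+1}\theta_j\wt u_j>\theta_{n+1}$. In the coordinates $(a_1,\dots,a_{n+1},\log\alpha)$ its Jacobian is
\[
\chi^{n+m}\Big(\frac D{D_+}\Big)^m\frac{\det\wt H}{\det H}.
\]
\end{lemma}

\begin{proof}
First regard $w\ne0$ as a free variable. Let $\Psi$ be the map that fixes $w$ and acts on the other variables by \eqref{eq:T}. For fixed $w$, use as coordinates $\alpha$, the ratios $t_j=u_j/\alpha$, and the components $a_j^\perp$ orthogonal to $w$. The volume element is $\|w\|^{-n-1}\alpha^n\,dt\,da^\perp d\alpha$. The numbers $d=D/\alpha$ and $d_+=D_+/\alpha$ depend only on $t$, and $\Psi$ reads
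\[
\wt t=t,\qquad \wt\alpha=\frac{\alpha d+\theta}{d_+},\qquad \wt a_j^\perp=a_j^\perp-\frac{t_j\theta}{d_+}\,a_{n+1}^\perp .
\]
In each of the $m-1$ transverse coordinates the last map has determinant $1-t_{n+1}\theta/d_+=d/d_+$. So $\Psi$ is injective, its image is given by $d>0$ and $\wt\alpha d_+>\theta$, and its Jacobian in the original coordinates is $\chi^n(D/D_+)^m$.

Now replace the coordinate $w$ by the gradient $\nabla F_\alpha(w)$, using the first $n$ points in the domain and all $n+1$ points in the image. By strong convexity these are global changes of coordinates, with Jacobians $\det(\alpha H)$ and $\det(\wt\alpha\wt H)$. By \eqref{eq:balance}, $\Psi$ preserves the gradient coordinate. Its Jacobian therefore equals that of its restriction to each level of the gradient. The restriction to level zero is $\mathcal T$.
\end{proof}

Since $\mathcal T$ changes $\alpha$ slightly, we average over $\alpha$ in the analysis. Fix $\bar\alpha\le\alpha_0$. Under the probability measure $Q_n$, the $n$ points are independent with law $P$, and $\log\alpha$ is independent of them with density $\frac K2e^{-K|\log(\alpha/\bar\alpha)|}$. Write $\E_n$ for its expectation. Call $X$ \emph{good} if its dataset is nearly regular and $|\log(\alpha/\bar\alpha)|\le2$. Then $Q_n(\text{not good})\le N^{-90}$.

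For a new point $a$ put
\[
\gamma=a^Tv,\qquad r=\|H^{-1/2}a\|,\qquad q=r^2/s^2 .
\]
Let $\wt b,\wt q,\wt\pi$ refer to the last point of $\wt X$. Write $H^\circ=\wt H_{(n+1)}$ and $v^\circ=\wt v_{(n+1)}$.

\begin{lemma}\label{lem:insert}
Let $N-1\le n\le N+K$. If $X$ is good and $a$ is tame, then $(X,a)\in\Omega$. With $\epsilon=N^{-1/2}$, the following hold.
\begin{enumerate}
\item[(a)] We have $|\chi-1|\le\epsilon$ and $\wt b=\beta b$ for some $\beta\in[1-\epsilon,1]$. Also $(1-\epsilon)H\preceq H^\circ\preceq(1+\epsilon)H$ and $\|v^\circ-v\|_H\le1$.
\item[(b)] There is a function $J(X,a)$ such that, for every bounded measurable $\varphi\ge0$,
\begin{equation}\label{eq:insert}
0\le\E_{n+1}\varphi-\E_n\Big[\one_{\rm good}\int_{\rm tame}\varphi(\wt X)\,J\,dP\Big]\le N^{-90}\sup\varphi .
\end{equation}
It satisfies $\frac12e^{-\omega}(1+q)\le J\le2e^{\omega}(1+q)$. Here $\omega=|a^T\eta|+|a^T\eta'|$, where $\eta,\eta'$ depend only on $X$ and have norm $\lesssim\nu$.
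\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:local}, $w\in\mathcal B$, $D\gtrsim N$ and $H\succeq\kappa^{-c}NI$. Tameness gives $|u|\lesssim\nu\sqrt N$, so $D_+\ge D/2$ and $(X,a)\in\Omega$. Moreover,
\begin{equation}\label{eq:small}
\|h\|\lesssim\frac\nu{\sqrt N},\qquad |\chi-1|+\Big|\frac D{D_+}-1\Big|\lesssim\frac{1+|a^Tw|}N\lesssim\frac\nu{\sqrt N}.
\end{equation}

(a) Since $\wt a_{n+1}=(D/D_+)a$ and $\wt s=\chi s$, we have $\beta=D/(D+\theta)$. Let $B$ and $z$ refer to $X$. The first $n$ rows of $\wt B$ form the matrix $(B+zh^T)/\chi$. Put
\[
H_1=(B+zh^T)^T(B+zh^T)+\frac N\alpha\Hess R(w).
\]
For every vector $y$ we have $\|zh^Ty\|\lesssim\|h\|\,\|y\|_H$. Thus $H^{-1/2}(H_1-H)H^{-1/2}$ has norm $\lesssim\|h\|$, and it has rank at most two. The matrix $H^\circ$ lies between $\chi^{-1}H_1$ and $\chi^{-2}H_1$. Consequently
\begin{equation}\label{eq:pert}
\|H^{-1/2}H^\circ H^{-1/2}-I\|\lesssim\|h\|,\qquad \Big|\log\frac{\det H^\circ}{\det H}\Big|\lesssim\|h\|+m|\chi-1|.
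\end{equation}
Finally, $v^\circ=\chi^{-1}(H^\circ)^{-1}(Hv+\|z\|^2h)$. By \eqref{eq:crude} and \eqref{eq:pert}, $\|v^\circ-v\|_H\lesssim\sqrt N\|h\|\lesssim\nu$. As $\nu$ is small, this proves (a).

(b) Let $J$ be the Jacobian of $\mathcal T$ times the ratio of the density of $Q_{n+1}$ at $\wt X$ to that of $Q_n\otimes P$ at $(X,a)$. Since $\det\wt H=(1+\wt q)\det H^\circ$, Lemma~\ref{lem:jac} gives $J=(1+\wt q)J_1J_2$, where
\[
J_1=\chi^n\prod_{j\le n+1}e^{U_{\zeta_j}(a_j)-U_{\zeta_j}(\wt a_j)},\qquad
J_2=\Big(\frac{\chi D}{D_+}\Big)^m\frac{\det H^\circ}{\det H}\cdot\frac{e^{-K|\log(\wt\alpha/\bar\alpha)|}}{e^{-K|\log(\alpha/\bar\alpha)|}}.
\]
By \eqref{eq:small} and \eqref{eq:pert}, $|\log J_2|\lesssim\nu^2(1+|a^Tw|)$. By (A1), Taylor's theorem and $\sum_{j\le n+1}u_j^2\lesssim N$,
\[
\Big|\log J_1+h^T\sum_{j\le n}(u_jg_j+w)\Big|\lesssim|u|\,\|h\|\,\|g\|+N\|h\|^2\lesssim\nu^2(1+|a^Tw|).
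\]
The sum on the left equals $\sum_jg_j-\sum_j(g_ja_j^T-I)w$, which has norm $\lesssim\nu N$ by \eqref{eq:G3}. Let $\eta$ be $2/D$ times this sum, and let $\eta'=\kappa^c\nu^2w$. By (a), $(1+\wt q)/(1+q)=1+\mathcal O(\epsilon)$. The bounds on $J$ follow.

By change of variables, the second expectation in \eqref{eq:insert} is the $Q_{n+1}$-integral of $\varphi$ over the image of the good, tame pairs. It remains to show that this image has probability at least $1-N^{-90}$. With that probability, a sample $\wt X$ from $Q_{n+1}$ has these properties: its dataset and its first $n$ points are both regular, its last point is tame with half the threshold, and $|\log(\wt\alpha/\bar\alpha)|\le1$.

For such $\wt X$, Lemma~\ref{lem:local} shows that the minimizer is nonzero and that both sums in Lemma~\ref{lem:jac} are $\gtrsim N$. So $\wt X$ has a preimage. It is given by
\[
a_j=\wt a_j+\wt u_jh',\qquad \alpha=(1-h'^Tw)\wt\alpha,\qquad h'=\frac{\theta_{n+1}\wt a_{n+1}}{\sum_{j\le n}\theta_j\wt u_j}.
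\]
Here $\|h'\|\lesssim\nu/\sqrt N$, so the data matrix moves by $\lesssim\nu$ in Frobenius norm. Thus the preimage is a good, tame pair.
\end{proof}

Part (a) gives $|a^T(v^\circ-v)|\le r$. Therefore
\begin{equation}\label{eq:pi}
\frac q2\le\wt q\le2q,\qquad \frac{|\gamma|-r}{4s(1+q)}\le\wt\pi\le\frac{2(|\gamma|+r)}{s(1+q)},\qquad \wt\rho\le2\rho .
\end{equation}
Since $\nu$ is small, (A2) also gives $\int e^{2\omega}dP\le2$.

\subsubsection{Averages over the inserted point}

\begin{lemma}\label{lem:one}
For good $X$, with all integrals taken over tame points,
\begin{gather}
\int\Big(\wt\pi+\frac{\wt q}{(1+\wt q)^2}\Big)J\,dP\lesssim(V+\tau)\log\frac1\alpha,\label{eq:I1}\\
\frac{V^2}\rho\lesssim\rho+\int\wt\pi^2J\,dP,\label{eq:I2}\\
\frac{\tau^2}\alpha\lesssim\int J\,dP.\label{eq:I3}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:pi} and $q/(1+q)\le\sqrt q=r/s$, the integrand in \eqref{eq:I1} is $\lesssim\varphi/s$, where $\varphi=e^\omega(|\gamma|+r)$. Apply Lemma~\ref{lem:slice}(a) with $\varphi^+=2e^\omega(|\gamma|+r+V+\tau)$. By Cauchy--Schwarz and (A2), $\E\varphi^+\lesssim V+\tau$. The range $|u|\le1$ thus contributes $\lesssim(V+\tau)\int_{-1}^1du/s\lesssim(V+\tau)\log(1/\alpha)$. For $|u|>1$ we have $s\ge1$, and the contribution is $\lesssim\E\varphi\lesssim V+\tau$.

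For \eqref{eq:I2}, we may assume $V>0$. Since $\tau^2\le m\|H^{-1}\|\lesssim\nu^2$, we have $\rho\le r_0$. Use Lemma~\ref{lem:slice}(b) for $|u|\le\rho$, with $e=v/V$ and $\Sigma=H^{-1}$. It gives a set of $P$-measure $\gtrsim\rho$ on which
\[
\wt\pi^2J\gtrsim\frac{(|\gamma|-r)_+^2}{s^2+r^2}\gtrsim\frac{(\kappa^{-c}V-\kappa^c\rho)_+^2}{\rho^2}.
\]
This implies \eqref{eq:I2}.

For \eqref{eq:I3}, write $r^2=\sum_l\lambda_l(a^Te_l)^2$ in an orthonormal eigenbasis of $H^{-1}$. Where $|u|\le\alpha$ and $\omega\le1$, we have $J\gtrsim r^2/\alpha^2$. Applying Lemma~\ref{lem:slice}(b) to each $e_l$ gives $\int J\,dP\gtrsim\alpha\cdot\alpha^{-2}\sum_l\lambda_l$.
\end{proof}

\subsection{Midgame}

Here $N^{-4}\le\bar\alpha\le\alpha_0$. Inequality \eqref{eq:energy} has a quadratic left side and a linear right side. By Lemma~\ref{lem:one}, this forces $V$ to be not much larger than $\rho$ on average. To pass from this average to the fastest margin, we must know that a single point cannot change $V$ or $\rho$ very much. We prove that first.

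\subsubsection{No direction dominates $H^{-1}$}

Let $L_1=1024\kappa^3K$ and $L_2=\kappa^{c_2}K^3$, where $c_2$ is a large absolute constant. Call $X$ \emph{soft} if $N\rho\ge L_2$ and $\|H^{-1}\|\ge\rho^2/L_1$.

\begin{lemma}\label{lem:soft}
For $n\in\{N-1,N\}$, we have $Q_n(\text{\rm soft})\le N^{-80}$.
\end{lemma}

\begin{proof}
For $0\le j\le K$, let $\mathcal A_j$ be the set of $(n+j)$-point configurations with
\[
N\rho\ge e^{-j/K}L_2,\qquad \|H^{-1}\|\ge e^{-j/K}\rho^2/L_1 .
\]
Let $j<K$, let $X\in\mathcal A_j$ be good, and let $e_1$ be a unit top eigenvector of $H^{-1}$. Note that $\rho^2\le3L_1\|H^{-1}\|\lesssim K/N$.

Apply Lemma~\ref{lem:slice}(b) with the vector $e_1$ and $\Sigma=H^{-1}$, for $\Gamma\rho\le u\le2\Gamma\rho$. Here $\Gamma=\kappa^c\sqrt K$ is chosen so that $q\le1/(20K)$ on the resulting set. The lemma applies because $\Gamma\rho\lesssim K/\sqrt N$. The set has $P$-measure $\gtrsim L_2/N$, and $J\ge1/6$ on it.

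Insert any point of this set. By Lemma~\ref{lem:insert}(a), $\wt H$ is within a factor $e^{\pm1/(5K)}$ of $H$, and $\wt\alpha^2$ is within the same factor of $\alpha^2$. Thus $\wt X\in\mathcal A_{j+1}$. Moreover,
\[
\|H^{-1}b\|\ge\|H^{-1}\|\,\frac{|a^Te_1|}s\gtrsim\rho K^{-3/2},\qquad
\|((H^\circ)^{-1}-H^{-1})b\|\le2N^{-1/2}\rho\sqrt q .
\]
Since $\wt H^{-1}\wt b=(H^\circ)^{-1}\wt b/(1+\wt q)$, it follows that $\|\wt H^{-1}\wt b\|^2\ge\wt\rho^{\,2}/L_0$. Here $L_0=\kappa^cK^3$, with $c$ independent of $c_2$.

Call an index $i$ of a configuration \emph{heavy} if $\|H^{-1}b_i\|^2\ge\rho^2/L_0$. No configuration has more than $L_0$ heavy indices, because
\[
\sum_i\|H^{-1}b_i\|^2=\trace(H^{-1}B^TBH^{-1})\le\tau^2\le\rho^2 .
\]
By \eqref{eq:insert} and exchangeability of the points,
\[
\kappa^{-c}\frac{L_2}N\,Q_{n+j}(\mathcal A_j\cap\text{good})
\le Q_{n+j+1}(\mathcal A_{j+1},\ \text{last index heavy})
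\le\frac{L_0}N\,Q_{n+j+1}(\mathcal A_{j+1}).
\]
For $c_2$ large this gives $Q_{n+j}(\mathcal A_j)\le e^{-1}Q_{n+j+1}(\mathcal A_{j+1})+N^{-90}$. Iterating $K$ times yields $Q_n(\mathcal A_0)\le e^{-K}+2N^{-90}$.
\end{proof}

Define the weight $W=1/(L_2+N\rho)$. By \eqref{eq:pi}, $\wt W\ge W/2$ for every good, tame pair. A rank-one update gives $\trace\wt H^{-1}\ge\trace(H^\circ)^{-1}-\|(H^\circ)^{-1}\|$. So if $X$ is not soft and $N\rho\ge L_2$, then $\wt\rho\ge\rho/2$. If $N\rho<L_2$, then $\wt W\le1/L_2\le2W$. Hence
\begin{equation}\label{eq:W}
\wt W\le2W\qquad\text{whenever $X$ is not soft.}
\end{equation}

\subsubsection{Second moment of the velocity}

\begin{lemma}\label{lem:moment}
For $n\in\{N-1,N\}$,
\[
Y:=\E_{n+1}\Big[W\sum_i\pi_i^2\Big]\lesssim K^2,\qquad Z:=\E_n\Big[\frac{NWV^2}\rho\Big]\lesssim K^2 .
\]
\end{lemma}

\begin{proof}
We have $NW\rho\le1$. By \eqref{eq:crude}, $\pi_i\le2\sqrt N$ and $NWV^2/\rho\le n$. So both expectations are finite, and configurations that are not good contribute at most $1$ to $Z$.

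By exchangeability, $Y=(n+1)\E_{n+1}[W\pi_{n+1}^2]$. Multiply \eqref{eq:I2} by $NW$ and take expectations. Using $W\le2\wt W$ and \eqref{eq:insert}, we obtain
\[
Z\lesssim1+Y.
\]

In the other direction, multiply \eqref{eq:energy} for $n+1$ points by $W$. Apply exchangeability, \eqref{eq:insert}, \eqref{eq:W} and \eqref{eq:I1}. For good $X$ we have $\log(1/\alpha)\le K$ and $V+\tau\lesssim\sqrt N$. Since $\wt W\le1$, soft configurations contribute $\lesssim1$ by Lemma~\ref{lem:soft}. Thus
\[
Y\lesssim1+K\,\E_n[NW(V+\tau)]\lesssim K(1+\sqrt Z).
\]
The last step uses $NW\tau\le1$ and $(NWV)^2\le NWV^2/\rho$. The two inequalities together give $Y+Z\lesssim K^2$.
\end{proof}

\subsubsection{The fastest margin}

\begin{lemma}\label{lem:mid}
If $N^{-4}\le\bar\alpha\le\alpha_0$, then $\E_NS^2\lesssim K^5$.
\end{lemma}

\begin{proof}
We show that, with $Q_N$-probability at least $1-N^{-30}$,
\begin{equation}\label{eq:max}
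\pi_N^2\lesssim K+L_2W\sum_i\pi_i^2+K\,\frac{NWV^2}\rho .
\end{equation}
The right side is symmetric in the points. A union bound then gives the same estimate for $\max_i\pi_i^2$. The result follows from Lemma~\ref{lem:moment}, $S\le1+\max_i\pi_i$, and $S^2\le N$ on the exceptional event.

By \eqref{eq:insert} with $n=N-1$, it suffices to prove \eqref{eq:max} for $\wt X=\mathcal T(X,a)$, with $X$ good and $a$ tame, outside a set of small $J$-weighted measure. For such pairs $\tau\le1$, $\|a\|^2\le N$ and $\alpha\ge e^{-2}N^{-4}$, so $J\le N^{10}e^\omega$. By Lemma~\ref{lem:soft}, we may discard soft $X$. By Cauchy--Schwarz, we may also discard, for each $X$, a set of points $a$ of probability at most $3e^{-K}$.

If $N\rho<L_2$, then $\wt W\ge1/(3L_2)$ and the middle term gives \eqref{eq:max}. So assume that $N\rho\ge L_2$ and $\|H^{-1}\|<\rho^2/L_1$. We claim that, except with probability $3e^{-K}$,
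\begin{equation}\label{eq:typical}
|\gamma|\le\kappa\sqrt K\,V,\qquad s^2+r^2\ge\frac{\rho^2}{64\kappa}.
\end{equation}
The first inequality follows from (A2). The second is clear if $\alpha\ge\tau$.

Suppose $\alpha<\tau$. Write $r^2=\sum_l\lambda_l(a^Te_l)^2$ as before, with $\lambda_1=\|H^{-1}\|$. By \eqref{eq:dens}, the event $4\kappa(a^Te_l)^2\le1$ has probability at most $1/2$, given the preceding coordinates. Hence
\[
\E e^{-4\kappa r^2/\lambda_1}\le\prod_l\frac{1+e^{-\lambda_l/\lambda_1}}2\le e^{-\tau^2/(4\lambda_1)}.
\]
Markov's inequality gives $P(r^2\le\tau^2/(32\kappa))\le e^{-\tau^2/(8\lambda_1)}\le e^{-L_1/16}\le e^{-K}$. This proves \eqref{eq:typical}.

Now \eqref{eq:pi} and \eqref{eq:typical} give $\wt\pi\lesssim1+\sqrt K\,V/\rho$. It remains to replace $V$ by $\wt V$. By \eqref{eq:SM} for $\wt X$ and Lemma~\ref{lem:insert}(a),
\begin{align*}
\|\wt v-v^\circ\|&\le\|(H^\circ)^{-1}\|^{1/2}\,\frac{1+|\wt b^Tv^\circ|}{\sqrt{1+\wt q}}
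\le2\|H^{-1}\|^{1/2}\,\frac{s+r+|\gamma|}{\sqrt{s^2+r^2}}\\
&\le\frac{4\rho+16\kappa^{3/2}\sqrt K\,V}{\sqrt{L_1}}\le\rho+\frac V2 .
\end{align*}
Also $\|v^\circ-v\|\le\rho$. Therefore $V\le2\wt V+4\rho$, and $\wt\pi^2\lesssim K(1+\wt V^2/\wt\rho^{\,2})$. Finally, $N\wt\rho\ge L_2/2$ gives $1/\wt\rho\le3N\wt W$. This proves \eqref{eq:max}.
\end{proof}

\subsection{Endgame}\label{sec:end}

\begin{lemma}\label{lem:end}
If $\bar\alpha<N^{-4}$, then $\E_NS^2\lesssim1$.
\end{lemma}

\begin{proof}
Taking $\varphi=1$ in \eqref{eq:insert} and using \eqref{eq:I3} gives $\E_{N-1}[\one_{\rm good}\tau^2]\lesssim\bar\alpha$. Now apply \eqref{eq:energy}, exchangeability, \eqref{eq:insert}, \eqref{eq:I1} and $V\le\tau\sqrt N$:
\[
\E_N\sum_i\pi_i^2\lesssim1+N\log\frac1{\bar\alpha}\;\E_{N-1}[\one_{\rm good}(V+\tau)]
\lesssim1+N^{3/2}\sqrt{\bar\alpha}\,\log\frac1{\bar\alpha}\lesssim1 .
\]
Since $S\le1+\max_i\pi_i$, the claim follows.
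\end{proof}

\subsection{Combining the phases}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The event $\mathcal G$ has probability $1-\mathcal O(e^{-K})$, and the path exists on it by \eqref{eq:limit}. Fix $\alpha\le\alpha_0$ and let $I=[\log(\alpha/2),\log\alpha]$. For every $t\in I$,
\[
\int_I\frac K2e^{-K|t-t'|}\,dt'\ge\frac14 .
\]
Lemmas~\ref{lem:mid} and~\ref{lem:end} give $\E_NS\lesssim K^{5/2}$ for every $\bar\alpha\le\alpha_0$. Integrate this over $\log\bar\alpha\in I$ and use \eqref{eq:speed}. The path for the penalty $R_l$ then has expected length $\lesssim K^{5/2}$ on $[\alpha/2,\alpha]$, uniformly for large $l$.

Length is a supremum over finite partitions, so it is lower semicontinuous under pointwise convergence. Hence \eqref{eq:limit} and Fatou's lemma give $\E[\one_{\mathcal G}\len(\alpha/2,\alpha)]\lesssim K^{5/2}$ for the original penalty. This proves (i), regardless of how often the $\ell^1$ active set changes.

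The same limit, with \eqref{eq:speed} and \eqref{eq:crude}, gives $\len(\beta',\beta)\le3\sqrt N\log(\beta/\beta')$ on $\mathcal G$. By Lemmas~\ref{lem:open} and~\ref{lem:trial}, every halving starts from an accurate point. Lemma~\ref{lem:count} now gives $\E[\one_{\mathcal G}T]\lesssim K^{9/2}$, which is (ii).

The opening takes $\lceil\kappa^{3C}\log N\rceil$ steps, and there are at most $\log_2(1/\alpha_{\min})$ halvings. The error of the output is bounded in Lemma~\ref{lem:trial}. This proves (iii).
\end{proof}

\section{Conclusion}\label{sec:concl}

Under (A1)--(A3), with $N$ at least $\kappa^C$ times the dimension, the smoothing path of the SVM is short in the maximum norm, and guarded Newton steps can follow it quickly. Outside an event of probability at most $N^{-10}$, the expected number of steps per halving is polylogarithmic in $N$ and polynomial in $\kappa$. It has no further dependence on $\alpha$, on the dimension, or on the penalty. For this modified algorithm, that answers the question raised in \cite{EHOS} up to logarithms and the dependence on $\kappa$. For $\lambda=\mu=0$, it gives a polylogarithmic average-case bound for an interior-point method on a natural family of linear programs with no rotational or sign symmetry.

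The result has limits. It does not cover wide data, or a separate bias term, since a constant feature violates (A1). The algorithm uses an upper bound on $\kappa$ to choose $\alpha_0$ and is analyzed in exact arithmetic. For $\mu>0$ we count penalized quadratic subproblems, and do not bound the pivots inside them. We have not optimized $C$ or the power of the logarithm, and we report no experiments. The most natural next question is whether $m$ can be replaced by the size of the active set in the condition on $N$.

\end{document}
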